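\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CKA}{\mathrm{CKA}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Loss Floor Gives a Short Proof of the\\ Implicit Cross-Modal Alignment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mashiah, Ben-Ari, Talmon and Shaham recently bounded the centered kernel alignment (CKA) of two separately trained encoders from below by an explicit function of their InfoNCE losses. We give a short proof of their theorem, with the same hypotheses and constants. One application of Jensen's inequality and one of Taylor's theorem show that the augmentation imposes a positive floor on the normalized loss of every encoder. Above this floor their function is at most $-1/3$, and the theorem follows because CKA is nonnegative. The proof therefore also shows that the bound, although correct, never improves on the trivial one. As a separate complement, we show that an informative bound holds when each loss is measured from the infimum of the objective.
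\end{abstract}

\section{Introduction}

Encoders trained on different modalities often come to agree on which samples are similar, an observation known as the Platonic Representation Hypothesis \citep{huh2024}. \citet{mashiah2026} attribute this cross-modal alignment (CMA) to augmentation-based self-supervised learning. Their main result, the implicit alignment theorem, states that
\[
\CKA\ \ge\ f(L_X,L_Y),
\]
where $L_X,L_Y$ are the normalized InfoNCE losses of the two encoders and $f$ is an explicit nonincreasing function that tends to $1$ at the origin.

Their proof estimates the angle between each centered kernel and a reference function determined by the augmentation, and joins the two angles by the spherical triangle inequality. The angle estimate takes four lemmas, on moments, on an augmentation gap, on an inner product identity and on the kernel variance. These rest on two more: chord bounds for the exponential, and a two-case lower bound for a log-moment generating function.

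In this paper, we start instead from the question of which losses can occur. The answer is a single inequality about one encoder (Lemma~\ref{lem:floor}). Substituting it into $f$ gives $f(L_X,L_Y)<0$, so the only property of the kernels that we need is $\CKA\ge0$. The original proof uses this property as well, to dispose of a boundary case. None of the six lemmas is needed, and neither is the triangle inequality.

\paragraph{Contributions.}
(1) We prove the implicit alignment theorem in full from one elementary lemma (Thm.~\ref{thm:align}(i,ii));
(2) we obtain from the same computation that its lower bound is negative for every pair of encoders (Thm.~\ref{thm:align}(iii)); and
(3) we give a bound in terms of excess losses that can reach $1$ (Prop.~\ref{prop:excess}). The last result plays no part in the first two.

\section{Related Work}

\paragraph{Theory of Implicit CMA.} The closest work is \citet{mashiah2026}. The model, the constants and parts (i) and (ii) of Thm.~\ref{thm:align} are theirs, and theirs is the only earlier proof we know. They also prove a separate upper bound on CKA for Lipschitz encoders and report experiments. We treat neither, and our findings contradict neither. Other accounts of alignment go through pointwise mutual information \citep{huh2024} or, for joint-embedding predictive architectures, through the positive-pair kernel \citep{balestriero2026}.

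\paragraph{Variational Bounds for InfoNCE.} Our Jensen step is the easy half of the Gibbs variational principle \citep{donsker1983}. Applied to the law of positive pairs, it bounds the InfoNCE objective \citep{oord2018} in terms of mutual information \citep{poole2019}. That bound gives no positive floor once the mutual information exceeds the inverse temperature. We apply the step to a mixture of the positive-pair and negative-pair laws. Such mixtures appear in the skew divergences of \citet{lee2022}, where they serve as the reference measure. Here the mixture is the test measure, and its weight is tuned to the augmentation.

\paragraph{Convexity of InfoNCE.} The objective is known to be convex in the similarity function, with a conditional variance as its second derivative \citep{schneider2023}. \citet{shi2026} use this convexity on positive semidefinite matrices with unit diagonal. Prop.~\ref{prop:excess} converts the same fact into a bound on CKA.

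\section{Theoretical Analysis: From a Loss Floor to the CKA Bound}

We recall the model of \citet{mashiah2026} in Sec.~\ref{sec:setup} and state the results in Sec.~\ref{sec:results}. Complete proofs are in App.~\ref{app:proofs}.

\subsection{Setup}\label{sec:setup}

\paragraph{Notations.} A sample consists of three independent variables: the semantics $m\sim\mu$ and two nuisances $u,v$. Measurable observation maps $g_X,g_Y$ and encoders $e_X,e_Y$ produce the unit vectors
\[
x=e_X(g_X(m,u)),\qquad y=e_Y(g_Y(m,v)).
\]
An independent copy $(m',u',v')$ produces $x',y'$. We write $\E'$ for integration over the primed variables alone.

For a bandwidth $\sigma>0$ put $\omega=1/\sigma^2$. The Gaussian kernel and its centered version are
\[
k_X=e^{-\omega\|x-x'\|^2/2}=e^{\omega(\inner{x}{x'}-1)},\qquad
k_X^c=k_X-\E[k_X\mid x]-\E[k_X\mid x']+\E[k_X],
\]
and similarly for $Y$. With $\sigma_X^2=\E[(k_X^c)^2]$ and $\sigma_Y^2=\E[(k_Y^c)^2]$, the alignment \citep{kornblith2019} is
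\[
\CKA=\frac{\E[k_X^c\,k_Y^c]}{\sigma_X\sigma_Y}.
\]

\paragraph{Augmentation-based SSL.} Let $J\ge0$ satisfy $\int J(m,\cdot)\,d\mu=1$ for every $m$. The positive $x^+=e_X(g_X(m^+,u^+))$ is built from $m^+\sim J(m,\cdot)\mu$ and a fresh nuisance $u^+$. The concentration strength is $\chi=\|J-1\|_{L^2(\mu\otimes\mu)}$. At temperature $\tau$, the population InfoNCE loss \citep{wang2020} and its normalization are
\[
N_X=-\frac{\E\inner{x}{x^+}}{\tau}+\E\log\E' e^{\inner{x}{x'}/\tau},\qquad
L_X=\frac{N_X+1/\tau}{R},\qquad R=\tfrac2\tau+\log\cosh\tfrac1\tau .
\]
The losses $N_Y,L_Y$ are defined in the same way, with the same $J$.

\subsection{Connecting the loss floor and local CKA}\label{sec:results}

\paragraph{Implicit alignment.} The constants of \citet{mashiah2026} are
\[
a=e^{-\omega}\sinh\omega,\qquad b=(\omega+a)\,\tau R,\qquad
D=(1-e^{-\omega})^2\Big(1+\frac4{\log2}\Big)\tau R .
\]
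For $L,L'>0$, their bound is defined by
\[
c(L)=\frac{[a-bL]_+}{\chi\sqrt{DL}},\qquad
\theta(L)=\arccos\min\{1,c(L)\},\qquad
f(L,L')=\cos\big(\theta(L)+\theta(L')\big).
\]
Parts (i) and (ii) below make up their Theorem~1, in both its main-text and appendix forms. Part (iii) is new.

\begin{theorem}[Implicit alignment]\label{thm:align}
Let $0<\tau\le1$, $0<\chi<\infty$ and $\sigma_X\sigma_Y>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The numbers $c_X=c(L_X)$ and $c_Y=c(L_Y)$ are well defined and lie in $[0,1]$, and
\[
\boxed{\ \CKA\ \ge\ c_Xc_Y-\sqrt{(1-c_X^2)(1-c_Y^2)}\ =\ f(L_X,L_Y).\ }
\]
\item The function $f$ is nonincreasing in each argument and tends to $1$ as both tend to $0$.
\item For every pair of encoders, $c_X^2,c_Y^2\le\tau/3$ and $f(L_X,L_Y)\le\frac23\tau-1\le-\frac13$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are compatible because (ii) concerns $f$ as a formula, while (iii) concerns the arguments that encoders can supply. By Lemma~\ref{lem:floor}, these obey
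\begin{equation}\label{eq:floor-main}
L_X,\ L_Y\ \ge\ \frac{1}{2\,\tau R\,(1+\tau\chi^2)} .
\end{equation}
Intuitively, a small loss asks for positive pairs to be nearly parallel and for independent pairs to be nearly orthogonal. This is possible only if the two pair laws are far apart, that is, if $\chi$ is large. But $\chi$ stands next to $\sqrt L$ in the denominator of $c(L)$, so its growth cancels the gain from a smaller loss. For example, $\tau=0.3$, $\sigma^2=1$, $\chi=1$ is one of the settings plotted by \citet{mashiah2026}. There $c(L)=0$ for $L\ge0.109$, while Eq.~\ref{eq:floor-main} forces $L>0.137$, so $f(L_X,L_Y)=-1$ for all encoders.

\paragraph{Alignment from excess loss.} The principle that good unimodal training forces alignment can still be made quantitative, by comparing each loss with the best possible one. Let $N_*$ be the infimum of the population loss over all measurable unit-vector embeddings $z=z(m,u,v)$ of any finite dimension, where a positive redraws both nuisances.

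\begin{proposition}[Alignment from excess loss]\label{prop:excess}
Under the hypotheses of Thm.~\ref{thm:align},
\[
1-\CKA^2\ \le\ \frac{8\,\omega^2\tau^2e^{2/\tau}}{\min\{\sigma_X^2,\sigma_Y^2\}}\,\big(N_X+N_Y-2N_*\big).
\]
For every $\tau$ and $\omega$ there is a model with $\chi=1$ in which the right-hand side is $0$.
\end{proposition}

The constant is large at low temperature, and we make no claim that it is sharp.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\textbf{Message of Section~\thesection:} The augmentation keeps every loss above a floor. The implicit alignment bound is negative above that floor, so it follows from $\CKA\ge0$.}}

\section{Conclusions and Summary}

We derived the implicit alignment theorem from a lower bound on the InfoNCE loss of a single encoder. The derivation needs no quantitative estimate of the kernels, and it shows that the losses at which the theorem would certify alignment do not occur. This is a limitation of that particular bound. Two encoders whose losses are close enough to $N_*$, relative to their kernel variances, are indeed aligned.

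\appendix
\section{Proofs}\label{app:proofs}

\subsection{Rationale}

The repulsive term of InfoNCE is an average over negatives. We reweight the negatives so that a fraction $s$ of them are positives. This gains a term linear in $s$ at an entropy cost quadratic in $s$, so a suitable $s$ leaves a positive floor (Lemma~\ref{lem:floor}). Thm.~\ref{thm:align} follows by substitution. Sec.~\ref{app:excess} concerns only Prop.~\ref{prop:excess}.

\subsection{Setting}

Let $z=z(m,u,v)$ be a unit-vector embedding, such as $x$ or $y$, with loss $N$ and normalized loss $L$. Write $t=\inner{z}{z'}$ and $J=J(m,m')$. The law of a positive pair of samples has density $J$ with respect to that of an independent pair, so
\[
A:=\E\inner{z}{z^+}=\E[Jt],\qquad A\le1 .
\]
We work with the rescaled loss
\begin{equation}\label{eq:r}
r:=\tau RL=1+\tau N=1-A+\tau\,\E\log\E' e^{t/\tau}.
\end{equation}

\subsection{Implicit Alignment}

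\begin{lemma}[Loss floor]\label{lem:floor}
Every unit-vector embedding satisfies $\displaystyle r\ge\frac1{2(1+\tau\chi^2)}$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$ let $q=1-s+sJ$, so that $q\ge1-s>0$ and $\E' q=1$. Jensen's inequality for the probability density $q$ gives
\[
\log\E' e^{t/\tau}=\log\E'\Big[q\cdot\frac{e^{t/\tau}}{q}\Big]\ \ge\ \frac{\E'[qt]}{\tau}-\E'[q\log q].
\]
Insert this in Eq.~\ref{eq:r}. Since $\E[qt]=(1-s)\|\E z\|^2+sA\ge sA$ and $1-A+sA\ge s$, we get
\begin{equation}\label{eq:gibbs}
r\ \ge\ s-\tau\,\E[q\log q].
\end{equation}
On $[1-s,\infty)$ the second derivative of $\xi\log\xi$ is $1/\xi\le1/(1-s)$. Taylor's theorem at $\xi=1$ therefore gives
\[
\E[q\log q]\ \le\ \E\Big[(q-1)+\frac{(q-1)^2}{2(1-s)}\Big]=\frac{s^2\chi^2}{2(1-s)} .
\]
Take $s=1/(1+\tau\chi^2)$. Then $\tau s\chi^2=1-s$, and Eq.~\ref{eq:gibbs} yields $r\ge s-s/2=s/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:align}]
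(iii) Let $L$ be either loss and $r=\tau RL$. Lemma~\ref{lem:floor} says that $r>0$ and $1-2r\le2\tau\chi^2r$. We have
\[
a=(1-e^{-\omega})\,\frac{1+e^{-\omega}}2\ \le\ 1-e^{-\omega}\ \le\ \omega
\qquad\text{and}\qquad 1+\frac4{\log2}>6,
\]
so $a-bL\le a(1-2r)$ and $DL\ge6a^2r$. As $[1-2r]_+\le1$, it follows that
\[
c(L)^2\ \le\ \frac{[1-2r]_+^2}{6\chi^2r}\ \le\ \frac{[1-2r]_+}{6\chi^2r}\ \le\ \frac\tau3 .
\]
In particular $c_X,c_Y\in[0,1]$, and the addition formula for the cosine gives
\[
f(L_X,L_Y)=c_Xc_Y-\sqrt{(1-c_X^2)(1-c_Y^2)}\ \le\ \frac\tau3-\Big(1-\frac\tau3\Big)\ \le\ -\frac13 .
\]

(i) It remains to recall why $\CKA\ge0$ \citep{gretton2005}. The Gaussian kernel is positive definite, so $k_X=\inner{\phi(x)}{\phi(x')}$ for a bounded feature map $\phi$ into a Hilbert space. Then $k_X^c=\inner{\Phi}{\Phi'}$ with $\Phi=\phi(x)-\E\phi(x)$, and in the same way $k_Y^c=\inner{\Psi}{\Psi'}$. Since $(\Phi',\Psi')$ is an independent copy of $(\Phi,\Psi)$,
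\[
\E[k_X^ck_Y^c]=\big\|\E[\Phi\otimes\Psi]\big\|^2\ \ge\ 0 .
\]

(ii) The function $c$ is nonincreasing and tends to $\infty$ as $L\to0$. So $\theta$ is nondecreasing, takes values in $[0,\pi/2]$, and vanishes for small $L$. The claim follows because the cosine decreases on $[0,\pi]$.
\end{proof}

\subsection{Alignment from Excess Loss}\label{app:excess}

\begin{proof}[Proof of Prop.~\ref{prop:excess}]
Let $w=\inner{x}{x'}-\inner{y}{y'}$. We bound $\Var(w)$ by the excess losses, and then $1-\CKA^2$ by $\Var(w)$.

\emph{The losses control $\Var(w)$.} For $\alpha\in[0,1]$, the concatenation $(\sqrt\alpha\,x,\sqrt{1-\alpha}\,y)$ is a unit vector with similarity $t_\alpha=\inner{y}{y'}+\alpha w\in[-1,1]$. Its loss
\[
\psi(\alpha)=-\E[Jt_\alpha]/\tau+\E\log\E' e^{t_\alpha/\tau}
\]
satisfies $\psi(0)=N_Y$, $\psi(1)=N_X$ and $\psi(\frac12)\ge N_*$. The density $p_\alpha=e^{t_\alpha/\tau}/\E' e^{t_\alpha/\tau}$ is at least $e^{-2/\tau}$. Writing $\Var'$ for the variance in the primed variables,
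\[
\tau^2\psi''(\alpha)=\E\Big[p_\alpha\big(w-\E'[p_\alpha w]\big)^2\Big]
\ \ge\ e^{-2/\tau}\,\E\Var'(w)\ \ge\ \tfrac12e^{-2/\tau}\,\Var(w).
\]
The last step is the inequality of \citet{efron1981}: the variance of a function of two independent variables is at most the sum of its two expected conditional variances. These are equal here because $w$ is symmetric in the two samples. Since $\psi(0)+\psi(1)-2\psi(\frac12)\ge\frac14\min\psi''$,
\begin{equation}\label{eq:varw}
\Var(w)\ \le\ 8\tau^2e^{2/\tau}\,(N_X+N_Y-2N_*).
\end{equation}

\emph{$\Var(w)$ controls the CKA.} Exchanging $X$ and $Y$ if necessary, assume $\bar w:=\E w\le0$. The exponential is $1$-Lipschitz on $(-\infty,0]$, so $|k_X-e^{\omega\bar w}k_Y|\le\omega|w-\bar w|$. Centering in both samples is an orthogonal projection of $L^2$, which sends $k_X$ to $k_X^c$ and $k_Y$ to $k_Y^c$. Hence
\[
\sigma_X^2(1-\CKA^2)=\min_{\lambda\in\mathbb R}\E\big[(k_X^c-\lambda k_Y^c)^2\big]
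\ \le\ \E\big[(k_X-e^{\omega\bar w}k_Y)^2\big]\ \le\ \omega^2\,\Var(w).
\]
Together with Eq.~\ref{eq:varw}, this proves the inequality.

\emph{A model with zero excess loss.} Let $m$ be uniform on $\{-1,1\}$ and $J=1+mm'$, so that $\chi=1$. Let $x$ and $y$ each be $m$ times a fixed unit vector. Then $k_X^c=k_Y^c=a\,mm'$, so $\sigma_X=\sigma_Y=a>0$, and both embeddings have $r=\tau\log\cosh\frac1\tau$. With $s=\tanh\frac1\tau$ we have $q=1+s\,mm'=e^{mm'/\tau}/\cosh\frac1\tau$, so $\tau\E[q\log q]=s-\tau\log\cosh\frac1\tau$. Eq.~\ref{eq:gibbs} now gives $r\ge\tau\log\cosh\frac1\tau$ for every embedding. Thus $N_X=N_Y=N_*$.
\end{proof}

\end{document}
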